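\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\proof}{\noindent\textit{Proof. }}
\newcommand{\proofof}[1]{\noindent\textit{Proof of #1. }}
\newcommand{\qed}{\hspace*{\fill}$\square$\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\md}{\textsf{md}}
\newcommand{\spr}{\mathrm{sp}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\gossip}{$\mathcal{GOSSIP}$}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

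\title{\textbf{A Polynomial Lower Bound for Small-Bias Plurality Consensus
in Uniform Gossip with Short Messages}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Plurality Consensus}, each of $n$ anonymous agents starts with one of $k$
colors, and all of them must learn the most frequent one. In the uniform \gossip\
model this takes polylogarithmic time with messages of $\log k+O(1)$ bits, provided
that the winner leads by a \emph{bias} of order $\sqrt{n\log n}$. When calls carry
messages in both directions, two colors can also be compared quickly at any bias.

We prove that with short messages one cannot have many colors and a small bias
together. Consider any two-way protocol with $b$-bit messages that succeeds with
probability $2/3$ whenever the bias is at least $\Delta$. If $k$ exceeds a fixed power
of $\log n$ and $\Delta\,4^b k^{10}\le\sqrt n$, then the protocol needs
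$k^{\Omega(1)}$ rounds. The agents may have unlimited memory, a global clock and
shared randomness. They may treat colors asymmetrically, and the network has no noise
or faults.

Hence, with messages of $(1/4-\gamma)\log n$ bits for a constant $\gamma\in(0,1/4)$,
exact plurality consensus is solvable in polylogarithmic time if and only if $k$ is
polylogarithmic. In the above range of parameters, we also obtain a polynomial form of
the conjecture of Becchetti et al.\ that the \emph{monochromatic distance} bounds the
time of all small-memory dynamics from below. The conjecture is known to fail for
large bias. The main step of the proof shows that $T$ rounds of gossip with short
messages can exploit only $\mathrm{poly}(T,\log n)$ independent conservation laws.

\bigskip
\noindent\textbf{Keywords.} Gossip Algorithms, Plurality Consensus, Lower Bounds,
Conservation Laws.
\end{abstract}

\section{Introduction}

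In the \emph{Plurality Consensus} problem, each of $n$ agents is given one of $k$
colors, and every agent has to find out which color is the most frequent. Let
$c_1\ge c_2\ge\dots\ge c_k$ be the sizes of the color communities. The difference
$c_1-c_2$ is the \emph{bias} of the configuration, and the problem is called
\emph{exact} if every positive bias has to be handled. We work in the \emph{uniform}
\gossip\ model: in each round, each agent calls a uniformly random agent, and one
message travels in each direction of the call.

Becchetti, Clementi, Natale, Pasquale and Silvestri \cite{BCNPS15} showed that the
speed of the Undecided-State Dynamics is governed by the \emph{monochromatic distance}
\[
\md(\mathbf c)=\sum_{i=1}^k (c_i/c_1)^2 .
\]
They pointed to a major open question, namely whether the problem can be solved with
polylogarithmic time and memory. They also conjectured that $\md(\mathbf c)$ is a
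lower bound on the time of every dynamics with $\log k+\Theta(1)$ bits of memory.

Both issues were soon settled for \emph{large} bias. Ghaffari and Parter \cite{GP16}
and Berenbrink, Friedetzky, Giakkoupis and Kling \cite{BFGK16} gave
polylogarithmic-time protocols with $\log k+O(1)$ bits. These protocols, and later
ones \cite{BBB22a}, assume a bias of order at least $\sqrt{n\log n}$. For much smaller
bias, the known protocols pay a power of $k$, either in time \cite{BBB22b,DGGN26} or in
message length \cite{KDG03}.

Sampling noise does not explain this cost. A two-way call can move a token from one
agent to another without losing or duplicating it. For this reason two colors can be
compared \emph{exactly} in $O(\log^2n)$ rounds with messages of $O(1)$ bits (see
Proposition~\ref{prop:upper}), so a single agent can decide the outcome. The complete
graph has no narrow cut either. The question is whether many exact comparisons can be
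carried out at once, possibly in some encoded form, or whether they can be avoided.

\medskip
\noindent\textbf{Our Contributions.}
We show that, with short messages, a power of $k$ has to be paid. The model is defined
in Section~\ref{se:prel}. The agents are anonymous, and there is no limit on their
memory or computation. Logarithms are in base $2$.

\begin{theorem}\label{thm:main}
Let $n$ be sufficiently large, and let $k,b,\Delta$ be positive integers with
\[
k\ge(\log n)^{2000}\qquad\mbox{and}\qquad \Delta\cdot4^{b}\cdot k^{10}\le\sqrt n .
\]
Suppose that a uniform \gossip\ protocol with $b$-bit messages solves plurality
consensus, with probability at least $2/3$, from every $k$-color configuration with
bias at least $\Delta$. Then it uses more than $k^{1/200}$ rounds. This holds even if
it only has to succeed on a certain family of such configurations, all of which have
$\md(\mathbf c)=(1-o(1))k$.
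\end{theorem}

We have not optimized the constants. The theorem has three consequences.

\begin{itemize}
\item \emph{Exact plurality.} Fix $\gamma\in(0,1/4)$ and allow messages of
$(1/4-\gamma)\log n$ bits. Then exact plurality consensus is solvable in $\polylog(n)$
rounds if and only if $k\le\polylog(n)$. For the lower bound, apply the theorem with
$\Delta=1$ to $\min\{k,\lfloor n^{\gamma/5}\rfloor\}$ of the colors. The upper bound is
Proposition~\ref{prop:upper}.

\item \emph{The bias $\sqrt n$ is a threshold.} Let $k=n^{o(1)}$ grow faster than every
power of $\log n$, and allow messages of $O(\log k)$ bits. A bias of order
$\sqrt{n\log n}$ permits polylogarithmic time \cite{GP16}. For every constant
$\gamma>0$, a bias of $n^{1/2-\gamma}$ forces $k^{\Omega(1)}$ rounds.

\item \emph{The monochromatic distance.} A dynamics in which agents exchange states of
$\log k+O(1)$ bits has $4^b=O(k^2)$. If $k\ge(\log n)^{2000}$ and the dynamics handles
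a bias $\Delta\le\sqrt n/k^{13}$, then it needs $\md(\mathbf c)^{\Omega(1)}$ rounds on
some configuration with $\md(\mathbf c)\sim k$. So for small bias the conjecture of
\cite{BCNPS15} holds in the worst case, up to the value of the exponent.
\end{itemize}

Our result has two main limits. We do not obtain a bound linear in $k$. Also, we answer
the question of \cite{BCNPS15} for small bias, in the negative, only when messages have
fewer than $\frac14\log n$ bits. Longer polylogarithmic messages remain open.

\medskip
\noindent\textbf{Motivations and comparison to previous works.}
The known time lower bounds that grow polynomially with $k$ on the complete graph
concern particular rules or restricted families of rules. Examples are the
Undecided-State Dynamics \cite{BCNPS15,EES25}, streaming $h$-Majority \cite{DGGN26},
and memoryless color-symmetric rules that output one of the colors they see
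\cite{dRSSV26}. Those bounds hold even for a large bias, so their proofs cannot extend
to all protocols. Natale and Ramezani \cite{NR19} bound the number of states of
always-correct population protocols, but not their time. The lower bound of Kuhn,
Locher and Schmid \cite{KLS08} for computing the mode relies on graphs with a
bottleneck. We know of no earlier superpolylogarithmic bound for plurality consensus
that applies to arbitrary two-way uniform gossip protocols with $O(\log k)$-bit messages.

The closest work is that of Bankhamer et al.\ \cite{BBB22b} on population protocols.
They solve the exact problem in $O(k\log n)$ parallel time by a sequence of pairwise
comparisons. They state the belief that $\Omega(n/c_1)$ time is necessary, and ask
whether something better than pairwise comparison exists. Theorem~\ref{thm:main} shows
that, in the synchronous model with short messages, any improvement is at most
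polynomial. The recent D\'ej\`aVu protocol \cite{DGGN26} handles a bias of order
$\sqrt{c_1\log n}$ in $\tilde O(\sqrt k)$ rounds. Push-sum \cite{KDG03} handles every
bias in polylogarithmic time, with messages of $\Theta(k\log n)$ bits.

Our plan is to show that a protocol cannot see certain shifts of its input. It
resembles the reductions of streaming algorithms to linear sketches by Li, Nguyen and
Woodruff \cite{LNW14} and by Hosseini, Lovett and Yaroslavtsev \cite{HLY19}. There the
number of relevant linear forms is limited by the total memory, which in our setting is
unbounded. We also borrow several tools. Lemma~\ref{lem:local} is Csisz\'ar's argument
for conditional limit theorems \cite{Csi84}. Lemma~\ref{lem:few} adapts the idea behind
Grothendieck's theorem that a closed subspace of $L^2$ made of bounded functions has
finite dimension \cite{Gro54}. In Lemma~\ref{lem:shift}, the passage from entropy
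increments to almost invariant square roots comes from random walks on groups
\cite{KV83,Oza18}, and the maximal dissociated set is used as in Chang's lemma
\cite{Cha02}. The main new ingredient is Lemma~\ref{lem:envelope}.

\section{Preliminaries}\label{se:prel}

\noindent\textbf{The model.}
There are $n$ agents, all running the same randomized program. They know $n$, $k$ and
the round number, and they may use private and shared random bits. Messages belong to
an alphabet $\Sigma$ of size $2^b$, in which one symbol may stand for silence. A round
has three steps.
\begin{enumerate}
\item Each agent $u$ chooses a \emph{request} in $\Sigma$. It is delivered to an agent
$\pi(u)$ drawn independently and uniformly from all $n$ agents.
\item Each agent sees the list of requests delivered to it, in uniformly random order,
and chooses a \emph{reply} in $\Sigma$ for each of them.
\item Each agent receives the reply to its request.
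\end{enumerate}
Agents learn nothing else about their partners. Push, pull and push--pull protocols are
special cases. A protocol \emph{solves} an instance in $T$ rounds if all agents output
the plurality color after round $T$.

The \emph{transcript} of a call is the pair $\sigma=(a,a')\in\Sigma^2$ of its request
and its reply. We put $S=|\Sigma^2|=4^b$. The \emph{view} of an agent at time $t$
consists of its color and, for each round up to $t$, the transcript of the call it
made and the list of transcripts of the calls it served. Once the shared bits are
fixed, we may assume that each choice of an agent is made with fresh random bits, from
its conditional distribution given all that the agent has sent and seen. This does not
change the joint law of views and outputs.

\subsection{Basic notation and the hard configurations}

We write $\Tor=\mathbb R/\Z$. For $a\in\Tor$, we write $\|a\|$ for the distance from
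$a$ to $0$, and $e(a)=e^{2\pi\mathrm ia}$. Total variation distance is denoted by
$\tv$, and entropies use natural logarithms. All hidden constants are absolute, and
$o(1)$ refers to $n\to\infty$, which forces $k\to\infty$.

From now on we assume that some protocol contradicts Theorem~\ref{thm:main}. Leaving up
to three colors unused, we may suppose that $k=4m$, that $k\ge(\log n)^{1999}$, and
that the protocol takes at most $2k^{1/200}$ rounds.

\smallskip
\noindent\textbf{The configurations.}
Name the colors $(i,+)$ and $(i,-)$ for $i\in[2m]$. Fix numbers
$c^\circ_j\in\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$, one per color, with sum $n$. Let
\[
\ell=16k,\qquad L=(k+1)(\Delta+1),\qquad \cX=\{x\in\Z^{2m}:\|x\|_\infty\le2\ell\}.
\]
The input $x\in\cX$ is the configuration with
\[
c_{(i,\pm)}(x)=c^\circ_{(i,\pm)}\pm(\Delta+1)\big((k+1)x_i+i\big).
\]
Increasing $x_i$ by one moves $L$ agents from color $(i,-)$ to color $(i,+)$. Every
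community has size $n/k\pm O(\Delta k^2)=(1\pm o(1))n/k$, so $\md=(1-o(1))k$.

The $k$ numbers $\pm((k+1)x_i+i)$ are distinct modulo $k+1$. Hence the bias is at least
$\Delta$. Since $i\le k/2$, the index $i$ of the plurality color satisfies
$|x_i|=\|x\|_\infty$. We call the indices $i\le m$ \emph{side $0$} and the others
\emph{side $1$}. We shall only ask agent $1$ to output the side of the plurality color.

Let $\mu$ be the probability distribution on $\Z^{2m}$ with
$\mu(x)\propto k^{-200\|x\|_2^2/\ell^2}$. Repeat the protocol $O(\log k)$ times, let
agent $1$ take a majority vote, and fix the shared bits by averaging. We get a protocol
with private randomness only and $T=O(k^{1/200}\log k)$ rounds, whose error
probabilities satisfy
\begin{equation}\label{eq:error}
\sum_{x\in\cX}\mu(x)\,\mathrm{err}(x)\le k^{-201}.
\end{equation}
This is the protocol that we analyze.

\smallskip
\noindent\textbf{The test group.}
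Let $M=\lfloor n/(Sk^3)\rfloor$, which is much larger than $\Delta k^2$. Fix a set $G$
of $2kM$ agents that does not contain agent $1$. Outside $G$ we place $c_j^\circ-2M$
agents of each color $j$, in a way that does not depend on $x$. The group $G$ receives
the remaining colors, so it has between $M$ and $3M$ agents of each color.

\smallskip
\noindent\textbf{Parameters.}
We set
\[
Q=\lfloor k^{1/180}\rfloor,\qquad \beta=Q^{-9},\qquad \xi=\frac{Sk^3}{\sqrt n},\qquad
d=\lceil\ln n\rceil,\qquad K=2d+1 .
\]
The hypotheses give
\begin{equation}\label{eq:params}
T<Q,\qquad \log^{10}n\le Q,\qquad \frac1n\le\xi\le\frac1{\Delta k^{7}}\le\beta .
\end{equation}
Note that $d!=n^{\omega(1)}$, so a list of more than $d$ requests appears only with
probability $n^{-\omega(1)}$.

\section{Analysis of an arbitrary protocol}

\subsection{The argument in a nutshell}

We first show that an execution is a mixture of systems of \emph{independent} agents,
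conditioned on one event: each transcript is made as often as it is served. The agents
outside $G$ therefore learn about $x$ only through a sum of independent integer
vectors, the imbalance of $G$. The Fourier characters that can detect a shift of this
sum are conservation laws. Such a law gives each agent a \emph{charge} in $\Tor$, calls
move charge between agents, and at the end nearly all agents have nearly the same
charge.

\smallskip
\noindent\textbf{First step: \textit{Sparse charge cannot vanish.}}
Suppose that each law in a family is carried by few agents at all times. Then charge
seldom meets charge of the same law, so it can disappear only by being cut into tiny
pieces. This would force an agent to hold pieces of many randomly chosen laws, and its
view is too short for that.

\smallskip
\noindent\textbf{Second step: \textit{Few conservation laws.}}
From many independent laws we could build a family that violates the first step. So
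their number is at most polynomial in $T$ and $\log n$.

\smallskip
\noindent\textbf{Third step: \textit{An invisible shift.}}
Since there are many more colors than laws, some shift of $x$ is almost unseen by all
the laws. It can be chosen with one dominant coordinate.

\smallskip
\noindent\textbf{Last step: \textit{From the shift to an error.}}
The shift moves the plurality to the side that agent $1$ did not output.

\subsection{General bounds}

The \emph{imbalance} of a view $v$ is the vector $B(v)\in\Z^{[T]\times\Sigma^2}$ defined
as follows. Its entry $(t,\sigma)$ is the number of calls with transcript $\sigma$
served in round $t$, minus the number of such calls made in round $t$. The entries of
rounds that are not part of $v$ are zero.

A \emph{profile} is a sequence $p=(p_1,\dots,p_T)$ of positive probability vectors on
$\Sigma^2$. We write $p_t(a)=\sum_{a'}p_t(a,a')$. A \emph{solitary agent} for $p$ runs
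the protocol against the following environment. In round $t$ it receives a
$\mathrm{Poisson}(1)$ number of independent requests with law $p_t(\cdot)$, and its own
request $a$ is answered by $a'$ with probability $p_t(a,a')/p_t(a)$. Let $P^p_j$ be the
law of its final view when its color is $j$. When no color is specified, the color is
uniformly random.

We attach a random profile to the real execution. Let $N_{t,\sigma}$ be the number of
calls with transcript $\sigma$ in round $t$. After the execution, draw the vectors
$p_t$ independently from the Dirichlet distributions with parameters
$(N_{t,\sigma}+1)_\sigma$. Densities of profiles are taken with respect to the uniform
probability measure.

\begin{lemma}[Decoupling]\label{lem:decouple}
There is a number $C\le(n+1)^{ST}$, depending only on $n,S,T$, with the following
property. If the agents have colors $j_1,\dots,j_n$, then the joint density of the
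profile and the final views is
\[
C\cdot\prod_{u=1}^nP^p_{j_u}(v_u)\cdot\one\Big[\sum_{u=1}^nB(v_u)=0\Big].
\]
\end{lemma}
\proof
Let $\omega_j(v)$ be the product of the probabilities of all the choices that an agent
of color $j$ makes in the view $v$, divided by $\prod_td_t!$, where $d_t$ is the length
of its list in round $t$.

Views with $\sum_uB(v_u)\ne0$ cannot occur together, so assume that the sum is zero.
Given the lengths of the lists, the targets and orders of round $t$ amount to a
bijection between callers and list positions. Each bijection has probability $n^{-n}$
divided by the factorials of the lengths. Exactly $\prod_\sigma N_{t,\sigma}!$
bijections respect the transcripts. So the views have probability
\[
\prod_u\omega_{j_u}(v_u)\cdot\prod_t\Big(n^{-n}\prod_\sigma N_{t,\sigma}!\Big).
\]
Given the views, $p_t$ has density
$\frac{(n+S-1)!}{(S-1)!}\prod_\sigma p_t(\sigma)^{N_{t,\sigma}}/N_{t,\sigma}!$. The
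factorials $N_{t,\sigma}!$ cancel in the product.

In $\prod_uP^p_{j_u}(v_u)$, a call with transcript $(a,a')$ contributes $p_t(a)$ where
it is served and $p_t(a,a')/p_t(a)$ where it is made. Hence
\[
\prod_uP^p_{j_u}(v_u)=e^{-nT}\prod_u\omega_{j_u}(v_u)\prod_{t,\sigma}p_t(\sigma)^{N_{t,\sigma}} .
\]
The claim follows with
$C^{1/T}=e^nn^{-n}n!\binom{n+S-1}{S-1}\le e\sqrt n\,(n+1)^{S-1}\le(n+1)^S$.
\qed

The conditioning has little effect on a small set of agents.

\begin{lemma}[Local Independence]\label{lem:local}
Fix $x\in\cX$ and a set of agents with at most $g$ agents of each color, where
$1\le g\le n/(2k)$. Consider the law of their views given $p$, and the law of
independent solitary agents for $p$ with the same colors. The expected total variation
distance between these laws is at most $k\sqrt{2gS/n}$.
\end{lemma}
\proof
Let $\Pi(p)$ be the probability that $n$ independent solitary agents, with the colors
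of $x$, have total imbalance zero. By Lemma~\ref{lem:decouple}, the profile has density
$C\,\Pi(p)$. Moreover, the law of all views given $p$ has relative entropy
$\ln(1/\Pi(p))$ with respect to the product law. By Jensen's inequality,
$\E\ln(1/\Pi(p))\le\ln C\le Sk$.

Each color has at least $n/(2k)$ agents. So there are at least $n/(4kg)$ disjoint sets
with the same colors as the given set, and given $p$ their views have the same law.
Relative entropy with respect to a product law is superadditive. Each set therefore has
expected relative entropy at most $4gSk^2/n$, and Pinsker's inequality gives the claim.
\qed

A \emph{trial of round $t$} for a profile $p$ is the following experiment. Give $n$
agents independent views, each distributed as the view of a solitary agent at time
$t-1$, and let them perform round $t$ of the real protocol among themselves. We call
$p$ \emph{consistent} if, for every $t\in[T]$, the new view of agent $1$ in the trial
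is within total variation distance $\xi$ of the view of a solitary agent at time $t$.

\begin{lemma}[Consistency]\label{lem:consistent}
For every $x\in\cX$, the profile is consistent with probability $1-o(1)$.
\end{lemma}
\proof
For a solitary agent in round $t$, let $\alpha_t$ be the law of its request, and let
$\psi_t(\sigma)$ be the expected number of calls with transcript $\sigma$ that it
serves. Put
\[
\epsilon_t=\sum_a|\alpha_t(a)-p_t(a)|+\sum_\sigma|\psi_t(\sigma)-p_t(\sigma)| .
\]

We first show that the distance in the definition of consistency is
$O(\epsilon_t+1/n)$. Let $u=\pi(1)$ in the trial. Up to an error $O(1/n)$, we have
$u\ne1$ and $\pi(u)\notin\{1,u\}$, and the numbers of other agents that call $1$ and
$u$ are independent $\mathrm{Poisson}(1)$ variables. Their requests are independent
with law $\alpha_t$. Replacing this law by $p_t(\cdot)$ costs $O(\epsilon_t)$.

Agent $1$ is now a solitary agent, except that its request $a$ is answered according to
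some kernel $\rho(a'\mid a)$. Here $\rho(a'\mid a)$ is the probability that a solitary
agent replies $a'$ to an extra request $a$ inserted at a random position of its list. A
size-biased $\mathrm{Poisson}(1)$ variable is distributed as $1+\mathrm{Poisson}(1)$, so
$p_t(a)\rho(a'\mid a)=\psi_t(a,a')$. Replacing $\rho(a'\mid a)$ by $p_t(a,a')/p_t(a)$
thus costs another $O(\epsilon_t)$.

It remains to bound $\epsilon_t$. Take a uniformly random agent of the real execution,
and condition on $p$. Its expected numbers of made and of served calls with transcript
$\sigma$ in round $t$ both equal $\E[N_{t,\sigma}\mid p]/n$. The mean and variance of
the Dirichlet distribution give $\E\sum_\sigma|N_{t,\sigma}/n-p_t(\sigma)|\le3\sqrt{S/n}$.

The color of this agent is within $O(\Delta k^3/n)\le1/\sqrt n$ of uniform. By
Lemma~\ref{lem:local} with $g=1$, its view is within expected distance $O(k\sqrt{S/n})$
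of a solitary view. Lists longer than $d$ contribute $n^{-\omega(1)}$ to the
expectations under both laws. Hence $\E\,\epsilon_t=O(dk\sqrt{S/n})$, and
$\E\sum_t(\epsilon_t+1/n)=o(\xi)$. Markov's inequality completes the proof.
\qed

\subsection{First step: \textit{Sparse charge cannot vanish}}

In this subsection and the next two, we fix a consistent profile $p$. We denote by
$V_t$ and $V_t'$ the views at time $t$ of two independent solitary agents.

A \emph{character} $\theta$ consists of an element $\theta_j\in\Tor$ for each color $j$
and a vector $\vartheta\in\Tor^{[T]\times\Sigma^2}$. Characters form an abelian group.
The \emph{charge} of a view $v$ of color $j$ is
\[
\theta(v)=\theta_j+\vartheta\cdot B(v)\in\Tor .
\]
Every call is made once and served once, so a trial preserves the total charge of the
$n$ agents. We define
\[
\theta[t]=\theta(V_t)-\theta(V_t'),\qquad \spr_t(\theta)=\E\|\theta[t]\|,\qquad
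\spr_{\ge s}(\theta)=\max_{s\le t\le T}\spr_t(\theta),
\]
and call $\spr_t(\theta)$ the \emph{spread} of $\theta$ at time $t$. Spreads satisfy the
triangle inequality.

Conservation has a local form. In a trial of round $t$, let $V^u$ and $W^u$ be the old
and new views of agent $u$, and let
\[
\cN(u)=\{u':\ \pi(u')=u,\ \mbox{ or }\ u'=\pi(u),\ \mbox{ or }\ \pi(u')=\pi(u)\}.
\]
Let $\cD$ be the event that no list is longer than $d$. It fails with probability at
most $n^{-3}$, and on $\cD$ all the sets $\cN(u)$ have size at most $K$. The relation
$u'\in\cN(u)$ is symmetric and the agents are exchangeable. Hence, for every function
$F\ge0$,
\begin{equation}\label{eq:transport}
\E\Big[\one_{\cD}\sum_{u'\in\cN(u)}F(W^{u'})\Big]\le K\,\E F(W^1).
\end{equation}

Now fix $u$ and run the trial again with $V^u$ replaced by an independent copy
$\tilde V^u$. Keep the other old views, the targets, the orders and all random bits.
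Call the new views $\tilde W^{u'}$. This \emph{shadow trial} has the law of a trial and
is independent of $V^u$. Only agents in $\cN(u)$ can end with different views in the two
trials. Both trials preserve the total charge, so
\begin{equation}\label{eq:local}
\theta(V^u)-\theta(\tilde V^u)=\sum_{u'\in\cN(u)}\big(\theta(W^{u'})-\theta(\tilde W^{u'})\big).
\end{equation}

As a first use, choose $c\in\Tor$ with $\E\|\theta(V_t)-c\|\le\spr_t(\theta)$ and apply
\eqref{eq:transport} to $F(v)=\|\theta(v)-c\|$. By \eqref{eq:local} and consistency,
\begin{equation}\label{eq:onestep}
\spr_{t-1}(\theta)\le2K(\spr_t(\theta)+\xi)+n^{-3}.
\end{equation}

The next lemma is the core of the proof. It turns a bound on each character of a family
into a bound on their maximum, with a loss that does not depend on the size of the family.

\begin{lemma}[Envelope]\label{lem:envelope}
Let $\cF$ be a finite set of characters, let $0\le s\le T$, and let $\tau\ge\xi/\beta$.
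Assume that
\begin{enumerate}
\item[(a)] $\E\max_{\theta\in\cF}\|\theta[T]\|\le\beta\tau$;
\item[(b)] $\Prb(\|\theta[t]\|\ge\tau)\le\beta$ for all $\theta\in\cF$ and $s\le t\le T$.
\end{enumerate}
Then $\E\max_{\theta\in\cF}\|\theta[t]\|\le Q^3\tau$ for all $s\le t\le T$.
\end{lemma}
\proof
It suffices to treat $t=s<T$. By averaging over $V'_t$, we can subtract from each charge
a constant that depends on $\theta$ and on the time, so that the centered charges
$\theta^\circ$ satisfy
\begin{equation}\label{eq:centered}
\Prb(\|\theta^\circ(V_t)\|\ge\tau)\le\beta\quad(s\le t\le T),
\qquad \E\max_{\theta\in\cF}\|\theta^\circ(V_T)\|\le\beta\tau .
\end{equation}
At time $T$ we use one value of $V_T'$ for all $\theta$, and the first inequality then
follows from the second.

Put $\Lambda=Q^3/4$. If $\E\lfloor\max_\theta\|\theta^\circ(V_s)\|/\tau\rfloor<\Lambda$,
then $\E\max_\theta\|\theta[s]\|\le2(\Lambda+1)\tau$ and we are done. We assume the
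opposite and derive a contradiction.

\smallskip
\noindent\emph{Pieces and grains.}
For $t=s,\dots,T$ we construct a random view with the law of $V_t$, together with a
finite list of \emph{pieces}. A piece has a character $\theta\in\cF$ and consists of
$g\ge1$ \emph{grains}. A piece held by a view $v$ will always satisfy
\begin{equation}\label{eq:certificate}
g\tau\le\|\theta^\circ(v)\| .
\end{equation}
Several pieces may have the same character. They are never merged.

At time $s$, give the view $v$ one piece, whose character maximizes
$\|\theta^\circ(v)\|$, with $\lfloor\|\theta^\circ(v)\|/\tau\rfloor$ grains. Here and
below, empty pieces are discarded. Delete the piece with a suitable fixed probability,
so that the expected number of grains is exactly $\Lambda$. For $A\subseteq\cF$, let
$\Lambda(A)$ be the expected number of these initial grains with character in $A$.

To pass from time $t-1$ to time $t$, take $n$ independent copies of the view with its
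pieces, and perform a trial of round $t$. If $\cD$ fails, delete all pieces. Otherwise,
treat each piece separately. If it is held by $u$ and has character $\theta$, hand its
grains to the agents $u'\in\cN(u)$, at most $\lfloor\|\theta^\circ(W^{u'})\|/\tau\rfloor$
to each. Place as many grains as possible and delete the rest. The grains that $u'$ gets
from one old piece form one new piece.

Finally, select a uniformly random agent. By consistency, its view can be coupled with
$V_t$ so that the two differ with probability at most $\xi$. If they differ, replace the
view by $V_t$ and delete its pieces. This defines the view and the pieces at time $t$.

\smallskip
\noindent\emph{Pieces gather slowly.}
For $A\subseteq\cF$ and $y>0$, let
\[
\Phi_t=\E\prod(1+yg)-1,
\]
where the product ranges over the pieces at time $t$ with character in $A$, and $g$ is
the number of grains of the piece. Thus $\Phi_t$ is the expected total weight of the
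nonempty sets of grains taken from distinct such pieces, where a set of size $i$ has
weight $y^i$. Initially there is at most one piece, so $\Phi_s=y\Lambda(A)$.

Consider such a set at an agent $u'$ after a trial. Its grains come from distinct old
pieces, held by agents in $\cN(u')$. A set that was held by a single old agent ends up
at no more than one new agent, because grains are never copied. These sets therefore
contribute at most $\Phi_{t-1}$ per agent on average. The old agents are independent of
each other and of the targets. So the sets that come from two or more old agents
contribute at most $\sum_{i\ge2}\binom Ki\Phi_{t-1}^i$. Consequently
\[
\Phi_t\le\Phi_{t-1}+K^2\Phi_{t-1}^2\qquad\mbox{whenever }K\Phi_{t-1}\le1 .
\]
Put $\kappa=1/(4K^2T)$. Induction on $t$ gives
\begin{equation}\label{eq:gather}
y\Lambda(A)\le\kappa\quad\Longrightarrow\quad\Phi_t\le2\kappa\le1\quad\mbox{for all }t .
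\end{equation}
The same bound holds just before the coupling with $V_t$.

Let $Y_t$ be the number of pieces at time $t$. With $A=\cF$ and $y=\kappa/\Lambda$, we
get $\E(1+y)^{Y_t}\le2$. Let $Y^*=10\ln n/y=O(Q^4\log^3n)$. Then
$\E[Y_t\one(Y_t>Y^*)]\le(2Y^*+4/y)n^{-5}\le n^{-3}$. So every random variable
$J\in[0,1]$ satisfies
\begin{equation}\label{eq:rare}
\E[Y_tJ]\le Y^*\,\E J+n^{-3}.
\end{equation}
Again, this also holds just before the coupling.

\smallskip
\noindent\emph{A view holds few pieces.}
For a view $v$ at time $t$, let $A(v)=\{\theta\in\cF:\|\theta^\circ(v)\|\ge\tau\}$. By
\eqref{eq:certificate}, every piece held by $v$ has its character in $A(v)$. By
\eqref{eq:centered}, $\E\,\Lambda(A(V_t))\le\beta\Lambda$.

Call $v$ \emph{ordinary} if $\Lambda(A(v))\le\kappa$ and none of its lists is longer
than $d$. The view $V_t$ fails to be ordinary with probability at most
$\beta\Lambda/\kappa+n^{-3}=O(Q^{-5}\log^2n)$. By \eqref{eq:rare} and \eqref{eq:params},
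this event contributes $o(1)$ to $\E Y_t$.

There are at most $kS^{(d+2)T}\le2^h$ ordinary views, where $h=O(T\log^2n)$. For each of
them, \eqref{eq:gather} with $A=A(v)$ and $y=1$ gives $\E[2^{Y_t}\one(V_t=v)]\le2$.
Summing over $v$ and using Jensen's inequality, we get
$\E[Y_t\one(V_t\mbox{ is ordinary})]\le h+2$. Altogether,
\begin{equation}\label{eq:fewpieces}
\E Y_t\le h+3 .
\end{equation}

\smallskip
\noindent\emph{Few grains are lost.}
Consider a trial. Condition on the old view and the pieces of an agent $u$, and take one
of its pieces, with character $\theta$ and $g$ grains. The shadow trial is independent
of this conditioning. By \eqref{eq:centered}, \eqref{eq:transport} and consistency, the
following holds except with probability $n^{-3}+\beta+K(\beta+\xi)\le3K\beta$: the event
$\cD$ occurs, $\|\theta^\circ(\tilde V^u)\|<\tau$, and
$\|\theta^\circ(\tilde W^{u'})\|<\tau$ for all $u'\in\cN(u)$.

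The centering constants cancel in \eqref{eq:local}. So in this case
\[
\sum_{u'\in\cN(u)}\|\theta^\circ(W^{u'})\|\ge g\tau-(K+1)\tau ,
\]
and after rounding at most $2K+1$ grains of the piece are deleted.

A piece has at most $1/\tau$ grains. By \eqref{eq:rare} and $\xi\le\beta\tau$, the
coupling deletes at most $(Y^*\xi+n^{-3})/\tau\le1$ grains in expectation. The expected
number of grains never exceeds $\Lambda$. By \eqref{eq:fewpieces}, its total decrease
over all rounds is therefore at most
\[
T\big(3K\beta\Lambda+(2K+1)(h+3)+1\big)=O(Q^2\log^3n)=o(\Lambda).
\]
Thus at least $\Lambda/2$ grains are expected at time $T$. On the other hand,
\eqref{eq:certificate}, \eqref{eq:rare} and \eqref{eq:centered} bound this expectation by
\[
\frac1\tau\,\E\Big[Y_T\max_{\theta\in\cF}\|\theta^\circ(V_T)\|\Big]
\le Y^*\beta+\frac{n^{-3}}\tau\le1 .
\]
This is the desired contradiction.
\qed

\subsection{Second step: \textit{Few conservation laws}}

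We call a character $\theta$ a \emph{conservation law} if $\spr_T(\theta)\le\xi$. By
\eqref{eq:onestep}, its spread may grow exponentially as we go back in time. This is how
an exact comparison of two colors works. The next lemma shows that such growth is
possible only in a few independent directions. Put
\[
r=Q^{89},\qquad R=Q^{87},\qquad \eta=Q^{191}\xi .
\]

\begin{lemma}[Few Laws]\label{lem:few}
For any conservation laws $\gamma_1,\dots,\gamma_r$, there are coefficients
$\varepsilon_i\in\{-1,0,1\}$, not all zero, such that
$\spr_0(\sum_i\varepsilon_i\gamma_i)\le\eta$.
\end{lemma}
\proof
We shall apply Lemma~\ref{lem:envelope} only to integer combinations of the $\gamma_i$
with coefficients at most $r$ in absolute value, and only with
$\tau\ge\tau_0:=\eta/(2Q^3)$. For such a family,
$\E\max_\theta\|\theta[T]\|\le r^2\xi\le\beta\tau_0$. So only hypothesis (b) needs to be
checked.

\smallskip
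\noindent\emph{Claim.} Let $0\le s\le T$. Let $\mathcal P$ be a set of subset sums of
the $\gamma_i$ such that $\eta/2<\spr_{\ge s}(\phi-\phi')\le Q\eta$ for all distinct
$\phi,\phi'\in\mathcal P$. Then $|\mathcal P|\le(2R)^R$.

\smallskip
Suppose that $\mathcal P$ is larger, and let $\cF=\mathcal P-\mathcal P$. In the proof
of the claim, $t$ ranges over the at most $Q$ times in $[s,T]$.

By Markov's inequality, $\cF$ satisfies (b) with $\tau=Q^{10}\eta$. Hence
$\E\max_{\theta\in\cF}\|\theta[t]\|\le Q^{13}\eta$. Put $U=2Q^{22}\eta$. The event
\[
\mathcal G_t=\Big\{\max_{\theta\in\cF}\|\theta[t]\|\le U\Big\}
\]
has probability at least $1-\beta/2$. By \eqref{eq:params}, $RU=2Q^{300}\xi<1/2$.

For $\theta\in\cF$, let $\hat\theta_t$ be the representative of $\theta[t]$ in $[-U,U]$
on $\mathcal G_t$, and let it be $0$ outside $\mathcal G_t$. Define
$\langle\theta,\theta'\rangle=\sum_t\E[\hat\theta_t\hat\theta'_t]$, which is at most
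$QU^2$ in absolute value. Fix $\phi_0\in\mathcal P$. Since $U<1/4$, the representative
of $\phi-\phi'$ is the difference of those of $\phi-\phi_0$ and $\phi'-\phi_0$.

Every nonzero $\theta\in\cF$ has $\spr_{\ge s}(\theta)>Q^3\tau_0$. So the family
$\{\theta\}$ must violate (b) with $\tau=\tau_0$. This means that
$\Prb(\|\theta[t]\|\ge\tau_0)>\beta$ for some $t$, and therefore
\begin{equation}\label{eq:mass}
\sum_t\E|\hat\theta_t|\ge\frac{\beta\tau_0}2=\frac{\eta}{4Q^{12}} .
\end{equation}

We now choose nonzero $\theta^1,\dots,\theta^R\in\cF$ with
$|\langle\theta^i,\theta^{i'}\rangle|\le QU^2/R$ for $i\ne i'$. Cut $[-QU^2,QU^2]$ into
$2R$ equal intervals. Given $\theta^1,\dots,\theta^{i-1}$, classify each
$\phi\in\mathcal P$ by the intervals that contain the numbers
$\langle\phi-\phi_0,\theta^{i'}\rangle$ for $i'<i$. Two distinct elements fall in the
same class, and we let $\theta^i$ be their difference.

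Let $\cF'$ be the set of all sums $\sum_i\pm\theta^i$. For every choice of signs and
every $t$,
\[
\E\Big(\sum_i\pm\hat\theta^i_t\Big)^2\le R\cdot QU^2+R^2\cdot\frac{QU^2}R=2RQU^2 .
\]
By Chebyshev's inequality and the bound on $\Prb(\mathcal G_t)$, the family $\cF'$
satisfies (b) with $\tau=2Q^5U\sqrt R=4Q^{27}\eta\sqrt R$.

On $\mathcal G_t$ we can choose the signs so that all the terms $\pm\hat\theta^i_t$ are
nonnegative. Their sum is at most $RU<1/2$, so it does not wrap around $\Tor$. Hence
$\max_{\theta\in\cF'}\|\theta[t]\|\ge\sum_i|\hat\theta^i_t|$. Now apply
Lemma~\ref{lem:envelope} to $\cF'$, sum over $t$, and use \eqref{eq:mass}:
\[
\frac{R\,\eta}{4Q^{12}}\le Q\cdot Q^3\cdot4Q^{27}\eta\sqrt R .
\]
This gives $R\le256\,Q^{86}$, which is false. The claim is proved.

\smallskip
We now go backwards in time. For $t=T,\dots,0$ we find a collection $\mathcal A_t$ of
subsets of $[r]$ whose sums are at pairwise distance at most $\eta$ in $\spr_{\ge t}$.
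For $\mathcal A_T$ we take all $2^r$ subsets, since $r\xi\le\eta$.

Given $\mathcal A_t$, inequality \eqref{eq:onestep} shows that its sums are at pairwise
distance at most $5K\eta\le Q\eta$ in $\spr_{\ge t-1}$. Take a maximal set of these sums
with pairwise distances larger than $\eta/2$. By the claim, it has at most $(2R)^R$
elements. The closed balls of radius $\eta/2$ around them cover all the sums. So one
ball accounts for at least $|\mathcal A_t|/(2R)^R$ subsets, and these form
$\mathcal A_{t-1}$.

Finally, $|\mathcal A_0|\ge2^r(2R)^{-RT}\ge2$. The difference of the indicator vectors of
two distinct subsets in $\mathcal A_0$ gives the coefficients.
\qed

\subsection{Third step: \textit{An invisible shift}}

For $x\in\cX$, let $f^p_x$ be the law of the total imbalance at time $T$ of independent
solitary agents that have the colors of the test group $G$ under input $x$.

\begin{lemma}[Invisible Shift]\label{lem:shift}
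For each side $o\in\{0,1\}$ there is $\lambda\in\Z^{2m}$, supported on side $o$, with
$\|\lambda\|_\infty\ge\ell/4$ and $\|\lambda\|_2\le\ell$, such that
\[
\tv(f^p_x,f^p_{x+\lambda})=O(k^{-1/4})\qquad\mbox{whenever }x,\,x+\lambda\in\cX .
\]
\end{lemma}
\proof
\emph{A random conservation law.}
Let $Z_q$ be the total imbalance of $kq$ independent solitary agents, $q$ of each color.
Each of the $TS$ coordinates of $Z_M$ has expected absolute value at most $2n$. So the
entropy satisfies $H(Z_M)=O(TS\log n)\le Sk$. Hence there is $q<M$ with
$H(Z_{q+1})-H(Z_q)\le Sk/M$. Let $f$ be the law of $Z_q$.

The function $\sqrt f$ has $\ell_2$-norm $1$. So the squared modulus of its Fourier
transform is the density of a probability measure $\nu$ on $\Tor^{[T]\times\Sigma^2}$.
By Plancherel's identity, for all integer vectors $z,z'$,
\begin{equation}\label{eq:plancherel}
\Big\|\sqrt{f(\cdot-z)}-\sqrt{f(\cdot-z')}\Big\|_2^2
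=\E_{\vartheta\sim\nu}\big|1-e(\vartheta\cdot(z-z'))\big|^2 .
\end{equation}

Let $B_j,B_j'$ be the imbalances of two further independent solitary agents of color
$j$. Adding an independent variable cannot decrease entropy, so
\[
I(B_j\,;Z_q+B_j)=H(Z_q+B_j)-H(Z_q)\le Sk/M .
\]
This mutual information is the expected relative entropy of $f(\cdot-B_j)$ with respect
to the law of $Z_q+B_j$. Relative entropy is at least the squared $\ell_2$-distance
between square roots. So the expectation of \eqref{eq:plancherel} at $(z,z')=(B_j,B_j')$
is at most $4Sk/M$. Since $|1-e(a)|\ge4\|a\|$, we get
\[
\E\|\vartheta\cdot(B_j-B_j')\|\le\tfrac12\sqrt{Sk/M}\le Sk^2/\sqrt n=\xi/k .
\]
Fix a value $z_j$ of $B_j'$ such that
\begin{equation}\label{eq:phase}
\E\|\vartheta\cdot(B_j-z_j)\|\le\xi/k .
\end{equation}
Extend $\vartheta\sim\nu$ to a random character $\theta$ by putting
$\theta_j=-\vartheta\cdot z_j$. By \eqref{eq:phase}, $\E\,\spr_T(\theta)\le2\xi/k$. So
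$\theta$ is a conservation law with probability at least $1-2/k$.

\smallskip
\noindent\emph{Choice of the shift.}
For a character $\theta$ and $\lambda\in\Z^{2m}$, let
\[
\varphi_\theta(\lambda)=L\sum_i\lambda_i\big(\theta_{(i,+)}-\theta_{(i,-)}\big)\in\Tor .
\]
This is the change in the total initial charge caused by the shift $\lambda$. A view at
time $0$ is just a uniformly random color, so
$\|\varphi_\theta(\lambda)\|\le L\|\lambda\|_1k^2\,\spr_0(\theta)$.

Let $\Gamma$ be a longest sequence of conservation laws of which no nontrivial
$\{-1,0,1\}$-combination has $\spr_0\le\eta$. By Lemma~\ref{lem:few}, $|\Gamma|<r$. By
maximality, every conservation law $\theta$ is within $\eta$, in $\spr_0$, of a
$\{-1,0,1\}$-combination of $\Gamma$. Hence
\begin{equation}\label{eq:bohr}
\|\varphi_\theta(\lambda)\|\le\sum_{\gamma\in\Gamma}\|\varphi_\gamma(\lambda)\|
+L\|\lambda\|_1k^2\eta .
\end{equation}

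Cut $\Tor$ into $k^3$ equal arcs. Classify the $2^m$ zero--one vectors $w$ supported on
side $o$ by the arcs that contain the values $\varphi_\gamma(w)$, $\gamma\in\Gamma$. Some
class $A$ has density at least $k^{-3r}$, and $3r\ln k\le\sqrt m/40$. By
Lemma~\ref{lem:peak} in the Appendix, there is a sum $\lambda$ of $64m=\ell$ vectors of
$A-A$ with $\|\lambda\|_\infty\ge\ell/4$ and $\|\lambda\|_2\le\ell$.

For this $\lambda$ we have $\|\varphi_\gamma(\lambda)\|\le\ell/k^3$ for all
$\gamma\in\Gamma$, and $L\|\lambda\|_1=O(\Delta k^{5/2})$. Also
$\eta\le k^2\xi\le1/(\Delta k^5)$. So \eqref{eq:bohr} gives
\begin{equation}\label{eq:small}
\|\varphi_\theta(\lambda)\|=O(k^{-1/2})\qquad\mbox{for every conservation law }\theta .
\end{equation}

\smallskip
\noindent\emph{The shift is invisible.}
Match the agents of $G$ under $x$ with agents of the same color under $x+\lambda$, as
far as possible. The matched agents include $q$ of each color. Let $Z'$ and $Z''$ be the
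total imbalances of the unmatched agents under $x$ and under $x+\lambda$. Together they
have $2L\|\lambda\|_1$ summands.

Total variation distance does not grow when an independent variable is added to both
sides. It is also convex, and it is at most the $\ell_2$-distance between square roots.
By \eqref{eq:plancherel} and $|1-e(a)|^2\le13\|a\|$,
\[
\tv(f^p_x,f^p_{x+\lambda})\le\tv(Z_q+Z',Z_q+Z'')
\le\big(13\,\E\|\vartheta\cdot(Z'-Z'')\|\big)^{1/2}.
\]
If each summand of color $j$ is replaced by $z_j$, then $\vartheta\cdot(Z'-Z'')$ becomes
$\varphi_\theta(\lambda)$, where $\theta$ is the random character defined above. So
\eqref{eq:phase} and \eqref{eq:small} give
\[
\E\|\vartheta\cdot(Z'-Z'')\|\le2L\|\lambda\|_1\frac\xi k+\frac2k+O(k^{-1/2})=O(k^{-1/2}),
\]
which proves the lemma.
\qed

\subsection{Last step: \textit{From the shift to an error}}

The shift depends on the profile, and the profile may depend on the input. The Gaussian
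weights $\mu$ absorb this dependence.

\medskip
\proofof{Theorem~\ref{thm:main}}
For each consistent profile $p$ and each side $o$, let $\lambda^o(p)$ be the
lexicographically first vector that satisfies Lemma~\ref{lem:shift}. Let
$\cX_0=\{x:\|x\|_\infty\le\ell/10\}$. Since $(a+i)^2\ge a^2+i^2$ for $a,i\ge0$, a given
coordinate exceeds $\ell/10$ in absolute value with $\mu$-probability at most $2k^{-2}$.
Hence $\mu(\cX_0)\ge1/2$.

In the real execution, record the profile $p$, the total imbalance $z$ of $G$, and the
output $o$ of agent $1$. By Lemma~\ref{lem:decouple}, under input $x$ this triple has
density
\begin{equation}\label{eq:factor}
C\,f^p_x(z)\,h^p(z,o).
\end{equation}
Here $h^p(z,o)$ is the probability that independent solitary agents outside $G$ have
total imbalance $-z$ and that agent $1$ outputs $o$. This factor does not depend on $x$.

For $x\in\cX_0$, call a triple \emph{good for $x$} if $p$ is consistent and
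$f^p_{x'}(z)\ge f^p_x(z)/2$ for each of the four inputs $x'=x\pm\lambda^0(p)$ and
$x'=x\pm\lambda^1(p)$. These inputs lie in $\cX$. For a consistent $p$,
Lemma~\ref{lem:shift} shows that the values $z$ that violate this condition have
$f^p_x$-measure $O(k^{-1/4})$. By Lemma~\ref{lem:local} with $g=3M$, the real law of $z$
given $p$ is within expected distance $\sqrt{6/k}$ of $f^p_x$. Together with
Lemma~\ref{lem:consistent}, this shows that under input $x$ the triple is good for $x$
with probability $1-o(1)\ge1/2$.

Suppose that $(p,z,o)$ is good for $x$. Let $x'=x\pm\lambda^{1-o}(p)$, with the sign
chosen so that $x\cdot(x'-x)\le0$. Then three things hold.
\begin{itemize}
\item The output $o$ is wrong for $x'$. Indeed, $x'$ has a coordinate of absolute value
at least $\ell/4-\ell/10>\ell/10$ on side $1-o$, while its coordinates on side $o$ are at
most $\ell/10$ in absolute value.
\item We have $\mu(x')\ge k^{-200}\mu(x)$, because $\|x'\|_2^2\le\|x\|_2^2+\ell^2$.
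\item By \eqref{eq:factor}, the density of the triple under $x'$ is at least half of its
density under $x$.
\end{itemize}
For a fixed triple, each $x'$ arises from at most two inputs $x$. Summing over inputs
and integrating over triples, we obtain
\[
\sum_{x'\in\cX}\mu(x')\,\mathrm{err}(x')
\ge\frac{k^{-200}}4\sum_{x\in\cX_0}\mu(x)\,\Prb_x(\mbox{the triple is good for }x)
\ge\frac{k^{-200}}{16}.
\]
This contradicts \eqref{eq:error}.
\qed

\section{Open Problems}

The first problem is the exponent. For exact plurality consensus in the range of
Theorem~\ref{thm:main}, the optimal number of rounds lies between $k^{1/200}$ and
$O(k\log^2n)$. For dynamics with $\log k+O(1)$ bits of memory, a lower bound of
$k/\polylog(n)$ seems plausible. It would give the bounds proposed in \cite{BCNPS15} and
\cite{BBB22b}, up to logarithmic factors, on nearly balanced configurations with small
bias.

The second problem is the length of the messages. Lemmas~\ref{lem:envelope}
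and~\ref{lem:few} depend on the alphabet only through the logarithm of its size and the
accuracy $\xi$. The need for a small alphabet comes from Lemmas~\ref{lem:local},
\ref{lem:consistent} and~\ref{lem:shift}. We do not know whether exact plurality
consensus can be solved in polylogarithmic time, for every $k$, with polylogarithmic
messages that are long enough to carry identifiers. Our proof also does not cover the
sequential scheduler of population protocols, or networks in which an agent can call an
earlier partner again.

\appendix
\section{Appendix}

We use the level-$i$ inequalities \cite[Section~9.5]{OD14} in the following form. Let
$X$ be uniform on a subset of $\{-1,1\}^m$ of density $e^{-a}$, and let $i\le2a$ be a
positive integer. Then
\[
\sum_{|I|\le i}\Big(\E\prod_{j\in I}X_j\Big)^2\le(2ea/i)^i .
\]

\begin{lemma}\label{lem:peak}
Let $A\subseteq\{0,1\}^m$ have density at least $e^{-a}$, where $2\le a\le\sqrt m/40$,
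and let $\ell=64m$. Then some sum $\lambda$ of $\ell$ vectors of $A-A$ has
$\|\lambda\|_\infty\ge\ell/4$ and $\|\lambda\|_2\le\ell$.
\end{lemma}
\proof
Passing to a subset, we may assume that the density lies in $[e^{-a},1/e]$. Let $w,w'$
be independent and uniform in $A$. Let $X=2w-\one$, and let $\mathrm{Cov}$ be its
covariance matrix. The inequalities for $i=2$ and $i=1$ give, in the Frobenius norm,
\[
\|\mathrm{Cov}-\mathrm{Id}\|_F\le\|\E XX^{\top}-\mathrm{Id}\|_F+\|\E X\|_2^2
\le\sqrt2\,ea+2ea\le\sqrt m/4 .
\]
So some column $j$ of $\mathrm{Cov}$ is within Euclidean distance $1/4$ of the unit
vector $\mathbf e_j$.

The random vector $(w_j-w'_j)(w-w')$ always lies in $A-A$ and has norm at most
$\sqrt m$. Its mean is half of that column. A sum of $\ell$ independent copies has
expected squared distance at most $\ell m=(\ell/8)^2$ from its mean. So some outcome
$\lambda$ satisfies $\|\lambda-\frac\ell2\mathbf e_j\|_2\le\ell/8+\ell/8$, and both
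bounds follow.
\qed

The next statement is not new in substance. It transfers to our model the
cancellation--doubling method of \cite{AAE08} and the sequence of comparisons of
\cite{BBB22b}.

\begin{prop}\label{prop:upper}
For $k\le n$, exact plurality consensus can be solved in $O(k\log^2n)$ rounds with
messages of $O(1)$ bits, with probability at least $1-1/n$.
\end{prop}
\proof
It suffices to compare two given colors in $O(\log^2n)$ rounds, so that all agents learn
the result except with probability $n^{-2}$. We then compare each color with the best
one so far.

Agents of the first color take a token $+$, agents of the second take a token $-$, and
the others are empty. In each round, each agent becomes active or passive by a fair
coin. A passive agent that is called by exactly one active agent interacts with it. Any
given agent then interacts with a member of any given set of at least $n/8$ other agents
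with probability $\Omega(1)$.

A stage has three parts of $O(\log n)$ rounds. For a suitable constant in this bound,
each part fails with probability at most $n^{-3}$.
\begin{enumerate}
\item Opposite tokens cancel when they interact. While there are more than $n/4$ tokens,
the more frequent sign has at least $n/8$ of them, so the expected number of tokens of
the other sign decays geometrically. At the end, one sign is extinct or at most $n/4$
tokens remain.
\item By rumor spreading, all agents learn which signs are present. If at most one is,
the comparison is decided.
\item Otherwise, each remaining token copies itself once onto an empty agent. At least
$n/2$ agents are empty throughout, so every token succeeds.
\end{enumerate}
A stage that does not decide the comparison doubles the signed sum of the tokens. This
sum never exceeds $n$ in absolute value. So if there is no decision after
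$\lceil\log n\rceil+1$ stages, the two colors are tied.
\qed

\end{document}
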